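\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\floatname{algorithm}{Protocol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{D_{\mathrm{TV}}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Worst-Case Price of Drafter Invariance\\ in Speculative Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
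\maketitle

\begin{abstract}
Suppose we want $T$ tokens from an expensive target model, and we have a cheap drafter whose next-token distributions are within total variation distance $\delta$ of the target's. Speculative decoding needs at most $1+\delta(T-1)$ target calls in expectation. With the Gumbel coupling of Daliri, Musco, and Suresh, $1+\frac{2\delta}{1+\delta}(T-1)$ calls suffice for an output that is also \emph{drafter-invariant}, meaning that it is determined by the target and the random seed alone.

Could an invariant decoder do better by handling many tokens jointly? Lower bounds for coupling a single token do not say. We settle this question in the worst case for lossless, exactly invariant decoders that have black-box access to the target and submit one draft per call. The decoder may look ahead, backtrack, choose its drafts adaptively, and use unlimited computation.

First, we show that Gumbel decoding is optimal: for every $\delta$ and $T$, the bound $1+\frac{2\delta}{1+\delta}(T-1)$ is tight in the limit of large vocabularies. Second, we show that the price of invariance is not bounded by any constant. If the drafter's probabilities are correct to within a factor $e^{\epsilon}$, block verification needs $O(1+\epsilon^2T)$ calls, while every invariant decoder needs $\Omega(\epsilon T)$, even with two tokens. So on long sequences, invariance reduces the number of tokens per call from $\Omega(1/\epsilon^2)$ to $\Theta(1/\epsilon)$.

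Finally, we allow $K\le 1/\epsilon^2$ drafts per call and prove a lower bound of $\Omega(\epsilon T/(\sqrt{K}\log(2/\epsilon)))$ calls. An invariant decoder thus needs nearly $1/\epsilon^2$ drafts to match what block verification does with one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper studies how much speed a language model decoder must give up for its output to be reproducible. There are two models, an expensive \emph{target} $\cQ$ and a cheap \emph{drafter} $\cP$. After a context $v$, they assign distributions $Q_v$ and $P_v$ to the next token. One \emph{call} to the target takes a draft sequence and returns $Q_v$ for all of its prefixes $v$ at once. Speculative decoding \citep{leviathan,chen} uses the drafter to choose the drafts, and produces an exact sample of $T$ tokens from $\cQ$. If $\dtv(P_v,Q_v)\le\delta$ for all $v$, its expected number of calls is at most
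\begin{align}
\label{eq:standard}
1+\delta(T-1).
\end{align}

The sample it returns for a given random seed depends on the drafter. \citet{daliri} proposed removing this dependence, and called the resulting property \emph{drafter invariance}. Their method rests on the following bound for coupling without communication.

\begin{fact}[\citealp{angel,daliri}]
\label{fact:gumbel}
Let $P$ and $Q$ be distributions on a finite set with $\dtv(P,Q)\le\delta$, and let $(e_x)$ be independent exponential random variables of rate $1$. Then $a=\argmin_x e_x/P(x)$ has law $P$, $b=\argmin_x e_x/Q(x)$ has law $Q$, and $\Pr[a\ne b]\le\frac{2\delta}{1+\delta}$.
\end{fact}

Applying Fact~\ref{fact:gumbel} to one token at a time gives an invariant decoder, which we call \emph{Gumbel decoding} (Protocol~\ref{prot:gumbel}). Its expected number of calls is at most
\begin{align}
\label{eq:gumbel}
1+\frac{2\delta}{1+\delta}(T-1).
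\end{align}
\citet{bavarian} proved that the bound in Fact~\ref{fact:gumbel} is optimal in the worst case. Comparing \eqref{eq:standard} and \eqref{eq:gumbel} therefore suggests that invariance costs a factor of about two.

\subsection{Motivation}

That comparison involves two methods that both decide one token at a time, and a decoder need not work this way. Block verification \citep{block} decides on a whole draft jointly, and it improves on standard speculative decoding. The gain is large when the drafter's errors are small and spread out. If each next-token probability is correct to within a factor $e^\epsilon$, the errors along a draft partly cancel, and block verification yields $\Omega(1/\epsilon^2)$ tokens per call (Claim~\ref{clm:block}). The bounds \eqref{eq:standard} and \eqref{eq:gumbel} promise only $\Omega(1/\epsilon)$.

Block verification is not invariant. But there is a good reason to hope for an invariant substitute. By Pinsker's inequality, the laws of the first $T$ tokens under $\cP$ and $\cQ$ are at total variation distance $O(\epsilon\sqrt T)$. Suppose we apply Fact~\ref{fact:gumbel} to these laws, with one exponential variable for each entire sequence. The target's sample is invariant, and for $T$ a small multiple of $1/\epsilon^2$, the drafter guesses \emph{all of it} with high probability.

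So the limits of coupling do not stand in the way of invariant decoding at $1/\epsilon^2$ tokens per call. The question is whether a decoder can also \emph{confirm} such a guess with few calls. Until this is answered, we know neither whether Gumbel decoding is the right way to obtain invariance, nor what invariance costs.

\subsection{Our Contributions}

We prove lower bounds against all invariant decoders with black-box access to the target. The model is defined in Section~\ref{sec:prelims}. The decoder knows the entire drafter, has unlimited computation and memory, may submit any drafts, and need not commit to any token until it halts. We ask that it be \emph{lossless}, so its output has law $\cQ$, and \emph{invariant}, so any two drafters lead to the same output with probability one. Our first result is that \eqref{eq:gumbel} cannot be improved.

\begin{restatable}{theorem}{thmexact}
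\label{thm:exact}
Let $\delta\in(0,1)$ and $\kappa<\frac{2\delta}{1+\delta}$, and suppose the vocabulary is sufficiently large in terms of $\delta$ and $\kappa$. For every $T$ and every lossless, invariant, single-draft decoder, there are models $\cP,\cQ$ with $\dtv(P_v,Q_v)\le\delta$ for all $v$ on which the expected number of calls is at least
\begin{align*}
1+\kappa(T-1).
\end{align*}
\end{restatable}

This is a direct sum theorem with no loss in the constant. Looking ahead and backtracking do not save any fraction of the calls in the worst case. In particular, the factor $2/(1+\delta)$ between the rates in \eqref{eq:standard} and \eqref{eq:gumbel} is a cost of invariance itself.

Our second result shows that for accurate drafters the cost is far larger. Say that two models are \emph{$\epsilon$-close} if $e^{-\epsilon}Q_v(x)\le P_v(x)\le e^{\epsilon}Q_v(x)$ for every context $v$ and token $x$. This holds, for example, when their logits differ by at most $\epsilon/2$.

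\begin{restatable}{theorem}{thmquad}
\label{thm:quad}
There is a constant $c>0$ such that the following holds for a vocabulary of two tokens, every $\epsilon\in(0,1]$, and every $T$. For every lossless, invariant, single-draft decoder, there are $\epsilon$-close models on which the expected number of calls is at least $c\,\epsilon T$.
\end{restatable}

On $\epsilon$-close models, Gumbel decoding makes at most $1+2\epsilon T$ calls in expectation, so Theorem~\ref{thm:quad} is tight up to a constant. Block verification makes $O(1+\epsilon^2T)$. For $T\ge1/\epsilon^2$, invariance therefore multiplies the worst-case number of calls by $\Omega(1/\epsilon)$. Put differently, the best number of tokens per call with invariance is, up to a constant, at most the square root of the best number without it.

Many systems verify a tree of drafts in each call. Submitting the drafts one at a time shows that $K$ drafts can improve on Theorem~\ref{thm:quad} by at most a factor $K$. We prove that the gain is at most about $\sqrt K$.

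\begin{restatable}{theorem}{thmmulti}
\label{thm:multi}
There is a constant $c>0$ such that the following holds for a vocabulary of two tokens, every $\epsilon\in(0,1]$, every $T$, and every $1\le K\le1/\epsilon^2$. For every lossless, invariant decoder with $K$ drafts per call, there are $\epsilon$-close models on which the expected number of calls is at least
\begin{align*}
\frac{c\,\epsilon T}{\sqrt K\,\ln(2/\epsilon)}.
\end{align*}
\end{restatable}

To reach $O(\epsilon^2T)$ calls, an invariant decoder thus needs $K=\Omega(\epsilon^{-2}/\ln^2(2/\epsilon))$. This is nearly one draft for every token it generates.

The proofs rest on one observation. Fix the seed, so that the output is a function of the target. Call a context \emph{live} if the output could be made to pass through it by changing the target only at that context and its extensions. An invariant decoder must query every live context, including those that are not on the final output. Moreover, whether a context is live does not depend on the two models at that context. We can therefore apply a single-token lower bound at every live context. The same step would be invalid at the contexts on the output, since the decoder selects those after seeing the target's answers.

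Our bounds are worst-case, and they use exact invariance for all drafters. We do not know whether Theorem~\ref{thm:multi} has the right dependence on $K$. It would also be interesting to determine the cost of invariance that is allowed to fail with small probability.

\subsection{Related Work}

Couplings that achieve the bound of Fact~\ref{fact:gumbel} go back to \citet{kleinberg} and \citet{holenstein}. The lower bounds of \citet{bavarian}, \citet{angel}, and \citet{daliri} concern the agreement of one pair of samples, and do not count queries. Our Claim~\ref{clm:hard} adapts the hard distribution and best-response argument of \citet{bavarian} to a game in which one player outputs a list. The reduction from arbitrary decoders to this game is the new step in Theorem~\ref{thm:exact}.

\citet{block} prove that block verification is optimal among verification rules for the standard decoding loop. \citet{pan} bounds the speed of multi-draft decoding for a class of verifiers that do not read ahead. Neither result concerns invariance. Decoding with multiple drafts was studied by \citet{spectr}, and \citet{kobus} combine draft trees with shared exponential variables. \citet{rowan} and \citet{liu} give multi-draft methods that satisfy weaker, conditional forms of invariance. Our lower bounds do not apply to those notions, and they give a reason to consider such relaxations. We know of no earlier lower bound on target calls for unrestricted invariant decoders.

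We also use some classical ideas. The queries of a deterministic algorithm certify its output, and certificates for different outputs must conflict; see the survey of \citet{buhrman}. The instance in Section~\ref{sec:quad} is modeled on the odd cycle game. \citet{raz} showed that playing many copies of that game jointly saves a square root, which is the kind of saving that we rule out. Lemma~\ref{lem:bet} is a version for trees of the standard relation between gambling and code length \citep{cover}.

\section{Preliminaries}
\label{sec:prelims}

\noindent\textbf{Notation.}
The vocabulary $\Sigma$ has $n\ge2$ tokens. A \emph{context} is a string over $\Sigma$ of length less than $T$. The contexts form a tree, in which $vx$ is a child of $v$. A context is \emph{below} $v$ if it has $v$ as a prefix, and \emph{outside} $v$ otherwise. In particular, $v$ is below itself, and its proper prefixes are outside it. A \emph{model} $\cQ$ consists of a distribution $Q_v$ on $\Sigma$ for each context $v$. It gives $y\in\Sigma^T$ the probability $\prod_{t=1}^TQ_{y_{<t}}(y_t)$. We write $z_+=\max(z,0)$.

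\medskip\noindent\textbf{Decoders.}
A decoder is given a full description of the drafter $\cP$ and a random seed, and is otherwise deterministic. It learns about the target only through calls. In a call it submits up to $K$ \emph{drafts} from $\Sigma^T$, and receives $Q_v$ for every context $v$ that is a prefix of one of them. We say that these contexts are \emph{queried}. Each call may depend on all earlier answers. With probability one, the decoder halts and outputs some $Y\in\Sigma^T$. We write $N$ for its number of calls. The decoder is \emph{single-draft} if $K=1$. Short drafts can be padded, so this model covers every draft length and every draft tree with at most $K$ leaves.

The decoder is \emph{lossless} if $Y$ has law $\cQ$ for all $\cP$ and $\cQ$. It is \emph{invariant} if, for all $\cP,\cP',\cQ$, its outputs on $(\cP,\cQ)$ and $(\cP',\cQ)$ with the same seed are equal with probability one.

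\medskip\noindent\textbf{Random Instances.}
Each lower bound uses a finite set $\cD$ of distributions on $\Sigma$ and a law $\Pi$ on $\cD\times\cD$. We draw $(P_v,Q_v)\sim\Pi$ independently for every context, and independently of the seed. A lower bound on $\E[N]$ over the instance and the seed implies the same bound for some fixed instance.

Call a model \emph{admissible} if all of its next-token distributions lie in $\cD$. Only finitely many models can be built from $\cD$ and the point masses on $\Sigma$. So for a lossless, invariant decoder, almost every seed has the following property: on all pairs of these models, the decoder halts, its output $F(\cQ)$ does not depend on the drafter, and $F(\cQ)$ has positive probability under $\cQ$. We consider only such seeds. The function $F$, and everything we define from it, depends on the seed.

\begin{claim}
\label{clm:basic}
Fix a seed as above, and run the decoder on admissible models $\cP,\cQ$. For every context $v$:
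\begin{enumerate}
\item Whether $v$ is queried, and the drafts in the first call that queries it, are determined by $\cP$ and by $\cQ$ outside $v$.
\item If $v$ is not queried, then changing $\cQ$ below $v$ does not change the run.
\item If $v$ is a prefix of $F(\cQ)$, then $v$ is queried.
\end{enumerate}
\end{claim}

\begin{proof}
Until $v$ is queried, no context below $v$ is queried. This gives the first two parts. For the third, suppose that $vx$ is a prefix of the output and $v$ is not queried. Replace $Q_v$ by a point mass on a token other than $x$. The run does not change, but its output now has probability zero, which is a contradiction.
\end{proof}

\section{Two Existing Decoders}
\label{sec:existing}

We first record the upper bounds against which our results should be compared. Both decoders are known.

\subsection{Gumbel Decoding}

\begin{algorithm}[ht]
\caption{Gumbel Decoding \citep{daliri}}
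\label{prot:gumbel}
The seed holds an independent rate-$1$ exponential variable $e_{v,x}$ for each context $v$ and token $x$.\\
Write $a_v=\argmin_xe_{v,x}/P_v(x)$ and $b_v=\argmin_xe_{v,x}/Q_v(x)$.
\begin{algorithmic}[1]
\State Let $y$ be the empty string.
\While{$|y|<T$}
\State Extend a copy of $y$ to length $T$ by always following a context $v$ with $a_v$. Submit this draft.
\State Repeatedly append $b_y$ to $y$. Stop once the appended token differs from the draft, or $|y|=T$.
\EndWhile
\State Return $y$.
\end{algorithmic}
\end{algorithm}

\begin{claim}
\label{clm:gumbel}
Protocol~\ref{prot:gumbel} is lossless and invariant. If $\dtv(P_v,Q_v)\le\delta$ for all $v$, then $\E[N]\le1+\frac{2\delta}{1+\delta}(T-1)$. On $\epsilon$-close models, $\E[N]\le1+2\epsilon T$.
\end{claim}

\begin{proof}
The output satisfies $Y_t=b_{Y_{<t}}$, so it has law $\cQ$ and does not depend on $\cP$. After the first call, there is one more call for each $t\le T-1$ at which $a_v\ne b_v$, where $v=Y_{<t}$. The event $Y_{<t}=v$ is independent of the variables $e_{v,x}$, so Fact~\ref{fact:gumbel} bounds the probability of each mismatch. Finally, $\epsilon$-close models have $\dtv(P_v,Q_v)\le1-e^{-\epsilon}\le\epsilon$.
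\end{proof}

\subsection{Block Verification}

We need only the following properties of this method.

\begin{fact}[{\citealp[Algorithm 2 and Theorem 1]{block}}]
\label{fact:block}
For every draft length $B$, there is a lossless single-draft decoder that works in iterations of one call each. In an iteration, it samples a continuation $X_1,\ldots,X_B$ of the current text from the drafter. Let $\rho_i$ be the ratio of the target's conditional probability of $X_i$ to the drafter's, and let $\pi_0=1$ and $\pi_i=\min(1,\pi_{i-1}\rho_i)$. The decoder appends a prefix of the draft and one further token. Given the draft, it keeps all $B$ tokens with probability $\pi_B$.
\end{fact}

To use this with a fixed length $T$, extend both models past length $T$ by a fixed token and truncate the output.

\begin{claim}
\label{clm:block}
For $\epsilon\in(0,1]$ and $B=\lfloor1/\epsilon^2\rfloor$, block verification has $\E[N]=O(1+\epsilon^2T)$ on $\epsilon$-close models.
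\end{claim}

\begin{proof}
Condition on the text at the start of an iteration. The products $L_i=\rho_1\cdots\rho_i$ form a martingale with $L_0=1$. Since $(\rho_i-1)^2\le(e^\epsilon-1)^2\le3\epsilon^2$, we have $\E[L_B^2]\le(1+3\epsilon^2)^B\le e^3$. By induction, $\pi_B=L_B/L^*$, where $L^*=\max_{0\le i\le B}L_i$. The Cauchy--Schwarz inequality and Doob's $L^2$ inequality give
\begin{align*}
1=\E[L_B]^2\le\E[\pi_B]\cdot\E[L_BL^*]\le\E[\pi_B]\cdot2\,\E[L_B^2]\le2e^3\,\E[\pi_B].
\end{align*}
So each call yields at least $B$ tokens with probability at least $1/(2e^3)$, and $\E[N]\le2e^3\lceil T/B\rceil$.
\end{proof}

\section{Optimality of Gumbel Decoding}
\label{sec:exact}

In this section we prove the first result from Section~\ref{sec:intro}.

\thmexact*

We first identify a set of contexts that the decoder has to query. We then charge its calls to a single-token game that is played at each of them.

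\subsection{Live Contexts}
\label{sec:live}

Fix a seed and admissible models $\cP,\cQ$. A context $v$ is \emph{live} if there is an admissible $\cQ'$ that agrees with $\cQ$ outside $v$ and for which $v$ is a prefix of $F(\cQ')$.

\begin{lemma}
\label{lem:live}
Live contexts have the following properties.
\begin{enumerate}
\item Whether $v$ is live is determined by $\cQ$ outside $v$.
\item Every context that is a prefix of the output is live.
\item If $vx$ is live, then $v$ is live and $Q_v(x)>0$.
\item Every live context is queried.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two parts follow from the definition. For the third, let $\cQ'$ witness that $vx$ is live. It also witnesses that $v$ is live. Since $F(\cQ')$ has positive probability under $\cQ'$, we have $Q_v(x)=Q'_v(x)>0$.

For the last part, let $\cQ'$ witness that $v$ is live, and suppose that $v$ is not queried. By Claim~\ref{clm:basic}, the run on $(\cP,\cQ')$ is the same as the run on $(\cP,\cQ)$. That run does not query $v$, although $v$ is a prefix of its output $F(\cQ')$. This contradicts the third part of Claim~\ref{clm:basic}.
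\end{proof}

Now let the decoder be single-draft. If $v$ is queried, define the \emph{guess} $g_v$ to be the token that follows $v$ in the first draft with prefix $v$. Otherwise, let $g_v$ be a fixed token. By Claim~\ref{clm:basic}, $g_v$ is determined by $\cP$ and by $\cQ$ outside $v$.

Let $I$ be the set of live contexts of length at most $T-2$. For $v\in I$, let $S_v=\{x:vx\text{ is live}\}$. For a decoder that does not look ahead, $S_v$ is a single token. In general it can be larger, or empty. We count these two cases by
\begin{align*}
J=\sum_{v\in I}(|S_v|-1)_+\qquad\text{and}\qquad Z=|\{v\in I:S_v=\emptyset\}|.
\end{align*}

\begin{lemma}
\label{lem:count}
In every run of a single-draft decoder, $|I|-Z\ge T-1$ and
\begin{align*}
Z\le J\le\sum_{v\in I}|S_v\setminus\{g_v\}|\le N-1.
\end{align*}
\end{lemma}

\begin{proof}
The prefixes of the output of lengths $0,\ldots,T-2$ lie in $I$ and have $S_v\neq\emptyset$. So $|I|-Z\ge T-1$.

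By Lemma~\ref{lem:live}, the live contexts form a rooted tree. This tree has $1+J$ leaves. They include the $Z$ contexts with $S_v=\emptyset$ and the prefix of the output of length $T-1$. Hence $Z\le J$. The middle inequality holds term by term.

For the last inequality, let $v\in I$ and $x\in S_v\setminus\{g_v\}$. The context $vx$ is live, so some call queries it for the first time. Since $x\ne g_v$, an earlier call has already queried $v$. Thus $vx$ is the shortest newly queried context of a call other than the first. A single draft has at most one shortest newly queried context, so different pairs $(v,x)$ correspond to different calls.
\end{proof}

\subsection{Main Analysis}

The single-token game has two players. One sees $Q$ and names a list $S(Q)$ of tokens in the support of $Q$. The other sees $P$ and guesses any token $g(P)$. They earn $1$ if the guess is on the list, and they pay $\kappa$ for each token on the list beyond the first. We call $\Pi$ \emph{$\kappa$-hard} if all such maps $S$ and $g$ satisfy
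\begin{align}
\label{eq:hard}
\E_{(P,Q)\sim\Pi}\Big[\one[g(P)\in S(Q)]-\kappa\,(|S(Q)|-1)_+\Big]\le1-\kappa.
\end{align}

\begin{lemma}
\label{lem:directsum}
If $\kappa\in[0,1]$ and $\Pi$ is $\kappa$-hard, then every lossless, invariant, single-draft decoder has $\E[N]\ge1+\kappa(T-1)$ on the random instance drawn from $\Pi$.
\end{lemma}

\begin{proof}
Fix the seed and a context $v$ of length at most $T-2$. Condition on both models at all contexts other than $v$. This determines whether $v\in I$, and $(P_v,Q_v)$ still has law $\Pi$. If $v\in I$, then $S_v$ is now a function of $Q_v$ alone and lies in its support, while $g_v$ is a function of $P_v$ alone. So \eqref{eq:hard} applies. Writing $H=\sum_{v\in I}\one[g_v\in S_v]$ and summing over $v$, we get
\begin{align*}
\E[H]\le(1-\kappa)\,\E|I|+\kappa\,\E[J].
\end{align*}
We have $\sum_{v\in I}|S_v\setminus\{g_v\}|=|I|-Z+J-H$. Therefore, by Lemma~\ref{lem:count},
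\begin{align*}
\E[N]-1\ge\E\big[\kappa|I|-Z+(1-\kappa)J\big]\ge\kappa\,\E\big[|I|-Z\big]\ge\kappa(T-1).
\end{align*}
It remains to average over the seed.
\end{proof}

Next we construct a hard law. We hide the instance of \citet{bavarian} in a random subset of a large vocabulary, which makes guesses outside the drafter's support nearly useless.

\begin{claim}
\label{clm:hard}
Let $0<\delta<\kappa<\frac{2\delta}{1+\delta}$. For all sufficiently large $n$, there is a finitely supported $\kappa$-hard law $\Pi$ under which $\dtv(P,Q)\le\delta$ always holds.
\end{claim}

\begin{proof}
Choose $\gamma\in(0,\delta)$ with $\kappa<\frac{2\gamma}{1+\gamma}$. Let $U$ be a uniformly random subset of $\Sigma$ of size $\ell$. Given $U$, form sets $A$ and $B$ independently, each by keeping every element of $U$ independently with probability $1-\gamma$. Let $Q$ be uniform on $A$ and $P$ uniform on $B$. When both sets are nonempty,
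\begin{align*}
\dtv(P,Q)=1-\frac{|A\cap B|}{\max(|A|,|B|)}.
\end{align*}
The sizes $|A|$ and $|B|$ have mean $(1-\gamma)\ell$, and $|A\cap B|$ has mean $(1-\gamma)^2\ell$. By a Chernoff bound, with probability $1-e^{-\Omega(\ell)}$ both sets are nonempty and the distance is at most $\delta$. Let $\Pi$ be the law of $(P,Q)$ conditioned on this event.

Fix strategies for the two players, and write them as $S(A)\subseteq A$ and $g(B)$. Extend them arbitrarily, subject to $S(A)\subseteq A$, to sets that do not occur under $\Pi$. We make two simplifications. First, the payoff in \eqref{eq:hard} is at most $\ell$ in absolute value, so removing the conditioning changes its expectation by at most $2\ell e^{-\Omega(\ell)}$. Second, given $B$, any fixed token outside $B$ lies in $U$ with probability at most $\ell/n$. So we may count every guess outside $B$ as wrong, at a cost of at most $\ell/n$.

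Now condition on $U$, which makes $A$ and $B$ independent. Label the elements of $U$ as $1,\ldots,\ell$ in nonincreasing order of $\Pr[x\in S(A)]$. The best guess in $B$ is then $\min B$. This guess equals $x$ with probability $\beta_x=(1-\gamma)\gamma^{x-1}$. So the expected payoff is at most
\begin{align*}
\E\Big[\sum_{x\in S(A)}\beta_x-\kappa\,(|S(A)|-1)_+\Big].
\end{align*}
For $x\ge2$ we have $\beta_x\le\gamma<\kappa$. Thus every element of $S(A)$ other than its smallest costs more than it earns. The expression in brackets is therefore at most $\beta_{\min A}$, and it is $0$ if $A$ is empty. Since $\Pr[\min A=x]=\beta_x$, its expectation is at most
\begin{align*}
\sum_{x\ge1}\beta_x^2=\frac{1-\gamma}{1+\gamma}<1-\kappa.
\end{align*}
Taking $\ell$ large, and then $n$ large, makes the two error terms smaller than the gap in this inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
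Since $\delta<\frac{2\delta}{1+\delta}$, we can increase $\kappa$ if necessary and assume that $\kappa>\delta$. Apply Lemma~\ref{lem:directsum} to the law from Claim~\ref{clm:hard}.
\end{proof}

\paragraph{Remark.}
This proof uses losslessness only to ensure that the output has positive probability under the target. Theorem~\ref{thm:exact} therefore holds for every invariant single-draft decoder with that property, whatever its output distribution.

\section{A Quadratic Price for Invariance}
\label{sec:quad}

We now turn to drafters with small relative errors.

\thmquad*

In the previous section, the supports of the distributions forced the output to depend on the target. Here all distributions have full support, so we use losslessness instead. We show that a lossless output cannot be predicted without looking at the current next-token distribution. We then show that an invariant decoder with few calls would give such a predictor.

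\subsection{The Hard Instance}
\label{sec:instance}

Let $\Sigma=\{-1,+1\}$ and $m=\lceil2\pi/\epsilon\rceil\ge7$. For $a\in\mathbb Z_m$, define a distribution on $\Sigma$ by
\begin{align*}
R_a(x)=\frac12+\frac x4\cos\frac{2\pi a}{m}.
\end{align*}
For each context $v$, independently draw a uniform \emph{parameter} $\theta_v\in\mathbb Z_m$ and a uniform bit $\sigma_v\in\{0,1\}$. Set
\begin{align*}
\theta'_v=\theta_v+\sigma_v,\qquad Q_v=R_{\theta_v},\qquad P_v=R_{\theta'_v}.
\end{align*}
All probabilities are at least $1/4$, and $|R_{a+1}(x)-R_a(x)|\le\pi/(2m)$. So $|\ln P_v(x)-\ln Q_v(x)|\le2\pi/m\le\epsilon$, and the models are $\epsilon$-close. Here $\cD=\{R_a:a\in\mathbb Z_m\}$.

The next lemma lets us reason about a path that may have been chosen after seeing all of the parameters.

\begin{lemma}
\label{lem:bet}
Let $(\theta_v)$ be independent random variables that take finitely many values. For each context $v$, let $\phi_v:\Sigma\to[0,\infty)$ be determined by $\theta_v$ and the parameters outside $v$. Suppose that
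\begin{align*}
\E\Big[\sum_x\phi_v(x)\;\Big|\;\text{parameters outside }v\Big]\le1.
\end{align*}
Then every random $Y\in\Sigma^T$, however it depends on $\theta$, satisfies $\E\sum_{t=1}^T\ln\phi_{Y_{<t}}(Y_t)\le0$.
\end{lemma}

\begin{proof}
For a string $v$, let $\Phi(v)=\prod_{t\le|v|}\phi_{v_{<t}}(v_t)$. If $v$ is a context, then $\Phi(v)$ is determined by the parameters outside $v$, so $\E\sum_x\Phi(vx)\le\E\,\Phi(v)$. By induction on the length, $\E\sum_{y\in\Sigma^T}\Phi(y)\le1$. In particular $\E\,\Phi(Y)\le1$, and Jensen's inequality gives $\E\ln\Phi(Y)\le0$.
\end{proof}

A \emph{predictor} assigns to each context $v$ a token $z_v$ that is determined by the seed and the parameters outside $v$. It \emph{errs} at position $t$ if $Y_t\ne z_{Y_{<t}}$.

\begin{lemma}
\label{lem:predict}
Let $Y$ be the output of a lossless decoder on the instance above. Every predictor errs at no fewer than $T/112$ positions, in expectation over the instance and the seed.
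\end{lemma}

\begin{proof}
Let $\mu_v(z_v)=32/33$ and $\mu_v(-z_v)=1/33$, and put $\phi_v(x)=\mu_v(x)\cdot2R_{\theta_v}(x)$. Since $\E[2R_{\theta_v}(x)]=1$ for both tokens, Lemma~\ref{lem:bet} applies for each seed. Averaging over the seed gives
\begin{align*}
\E\sum_{t=1}^T\ln\big(2Q_{Y_{<t}}(Y_t)\big)\le\E[\text{number of errors}]\cdot\ln33+\frac T{32}.
\end{align*}
By losslessness, $Y$ has law $\cQ$ given $\theta$. The probability that $Y_{<t}=v$ given $\theta$ does not involve $\theta_v$. So the parameter $a=\theta_{Y_{<t}}$ is uniform, and $Y_t$ has law $R_a$ given $a$. Each term on the left is therefore the average KL divergence of $R_a$ from the uniform distribution. By Pinsker's inequality, this is at least $2\,\E[(\frac14\cos\frac{2\pi a}m)^2]=\frac1{16}$. The expected number of errors is at least $T/(32\ln33)\ge T/112$.
\end{proof}

\subsection{Main Analysis}

Fix the seed, a context $v$, and the parameters outside $v$. For $a\in\mathbb Z_m$, say that a token $x$ is \emph{forcing at $a$} if, when $\theta_v=a$, the parameters below $vx$ can be chosen so that the output begins with $vx$ for \emph{every} choice of the parameters below its sibling $v(-x)$. When $|v|=T-1$ there are no such parameters, and this simply means that the output is $vx$. Call a context a \emph{fork} if both of its children are queried contexts.

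\begin{claim}
\label{clm:force}
For a lossless, invariant decoder with $K$ drafts per call, the following hold.
\begin{enumerate}
\item At most one token is forcing at each value $a$.
\item If the output begins with $vx$ and $x$ is not forcing at $\theta_v$, then $v$ is a fork.
\item If $|v|\le T-2$ and $x$ is forcing at $\theta_v$, then $vx$ is live.
\item A run has at most $KN-1$ forks.
\end{enumerate}
\end{claim}

\begin{proof}
If both tokens were forcing, we could use the two choices of parameters together, since they concern disjoint sets of contexts. The output would then begin with both children of $v$, which is impossible.

For the second part, note that $|v|\le T-2$, since otherwise $x$ would be forcing. By Claim~\ref{clm:basic}, $vx$ is queried. If its sibling were not, then the output would be the same for all parameters below the sibling. The actual parameters below $vx$ would then show that $x$ is forcing.

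For the third part, use the forcing choice below $vx$ and leave all other parameters unchanged. For the fourth, the prefixes of at most $KN$ drafts form a tree with at most $KN$ leaves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Call $v$ \emph{two-sided} if $+1$ is forcing at some value and $-1$ is forcing at another. This is determined by the seed and the parameters outside $v$. A two-sided context is live. Let $M$ be the number of two-sided contexts of length at most $T-2$.

We first show that $M+N$ is large. If $v$ is not two-sided, choose $z_v$ so that $-z_v$ is forcing at no value. Otherwise let $z_v=+1$. This defines a predictor. By Claim~\ref{clm:force}, it can err only at a fork or at a two-sided context. There are at most $N-1$ forks, and at most $M+1$ two-sided prefixes of the output. So Lemma~\ref{lem:predict} gives
\begin{align}
\label{eq:many}
\E[M]+\E[N]\ge T/112.
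\end{align}

We next show that two-sided contexts cost calls. Fix $v$ with $|v|\le T-2$, and condition on the seed and on $\theta$ and $\theta'$ at all other contexts. Suppose that $v$ is two-sided, so that $v\in I$. In the notation of Section~\ref{sec:live}, we can write $S_v=S(\theta_v)$ and $g_v=g(\theta'_v)$ for fixed functions $S$ and $g$. Suppose that
\begin{align*}
S(a)=\{g(a)\}=\{g(a+1)\}\qquad\text{for every }a\in\mathbb Z_m.
\end{align*}
Then $g$ is constant, and one of the two tokens lies in no set $S(a)$. But that token is forcing at some value, which contradicts the third part of Claim~\ref{clm:force}. Hence $S_v\ne\{g_v\}$ for at least one of the $2m$ equally likely values of $(\theta_v,\sigma_v)$.

If $S_v\ne\{g_v\}$, then $S_v$ is empty or contains a token other than $g_v$. By Lemma~\ref{lem:count}, each of these happens for at most $N-1$ contexts in $I$. Summing over $v$, we obtain $\E[M]/(2m)\le2\,\E[N]$. Together with \eqref{eq:many}, this gives
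\begin{align}
\label{eq:single}
\E[N]\ge\frac{T}{112\,(4m+1)}.
\end{align}
The theorem follows because $m=O(1/\epsilon)$.
\end{proof}

\section{Decoding with Multiple Drafts}
\label{sec:multi}

Finally, we consider decoders that submit several drafts in each call.

\thmmulti*

We keep the instance of Section~\ref{sec:instance}. As $\theta_v$ moves around the cycle, the token that follows $v$ in the output typically has to change. The decoder can make this change gradually, by letting the parameters further down the tree decide. It must then explore both children of $v$, which uses up drafts. It can instead make the change abruptly. The output is then hard to guess from the drafter, which uses up calls. We bound these two costs separately, and then show that they cannot both be small.

\medskip\noindent\textbf{Setup.}
Given the seed, a context $v$, and the parameters outside $v$, define
\begin{align*}
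w_x(a)=\Pr[Y\text{ begins with }vx\mid\theta_v=a],\qquad w(a)=w_{+1}(a)+w_{-1}(a),\qquad\bar w=\avg_aw(a).
\end{align*}
The probability is over the parameters strictly below $v$. These quantities depend on $v$, which we omit from the notation. If $f_v(x,a)$ is determined by the seed and the parameters outside $v$, then
\begin{align}
\label{eq:sum}
\E\sum_{t=1}^Tf_{Y_{<t}}(Y_t,\theta_{Y_{<t}})=\sum_v\E\avg_a\sum_xw_x(a)f_v(x,a).
\end{align}
Here and below, expectations include the seed. Taking $f_v=1$ shows that $\sum_v\E[\bar w]=T$. The two costs are
\begin{align*}
\cC&=\sum_v\E\avg_ah(a),\qquad\text{where }h(a)=\min_xw_x(a)+\big(\sqrt{w(a)}-\sqrt{\bar w}\big)^2,\\
\cE&=\sum_v\E\avg_a\sum_x\big(\sqrt{w_x(a)}-\sqrt{w_x(a-1)}\big)^2.
\end{align*}
We read $0/0$ as $1$ and $0\ln0$ as $0$. We will also use the inequality
\begin{align}
\label{eq:hellinger}
p\ln(p/q)-p+q\ge(\sqrt p-\sqrt q)^2,
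\end{align}
which follows from $\ln s\le s-1$ with $s=\sqrt{q/p}$.

\begin{claim}
\label{clm:C}
For every $\eta\in(0,1/2]$, we have $\cC\le K\,\E[N]\,(1+\ln(1/\eta))+2\eta T$.
\end{claim}

\begin{proof}
Let $d_v(a)$ be the token that is forcing at $a$ if there is one, and $+1$ otherwise. By Claim~\ref{clm:force}, the output departs from $d_v(\theta_v)$ at no more than $KN$ of its prefixes $v$. So by \eqref{eq:sum},
\begin{align*}
\sum_v\E\avg_a\min_xw_x(a)\le\sum_v\E\avg_aw_{-d_v(a)}(a)\le K\,\E[N].
\end{align*}
For the other term in $h$, let $\mu_v$ put mass $1-\eta$ on $d_v(\theta_v)$ and $\eta$ on the other token. Set $\phi_v(x)=\mu_v(x)\,w(\theta_v)/\bar w$. Then $\sum_x\phi_v(x)=w(\theta_v)/\bar w$ has conditional mean $1$. Lemma~\ref{lem:bet} and \eqref{eq:sum} give
\begin{align*}
\sum_v\E\avg_aw(a)\ln\frac{w(a)}{\bar w}\le\E\sum_{t=1}^T\ln\frac1{\mu_{Y_{<t}}(Y_t)}\le K\,\E[N]\ln(1/\eta)+2\eta T.
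\end{align*}
By \eqref{eq:hellinger}, the left side is at least $\sum_v\E\avg_a(\sqrt{w(a)}-\sqrt{\bar w})^2$.
\end{proof}

\begin{claim}
\label{clm:E}
For every $\eta\in(0,1/2]$, we have $\cE\le4\,\E[N]\ln(2K/\eta)+8\eta T$.
\end{claim}

\begin{proof}
If $v$ is queried, consider the first call that queries it. Let $k_v$ of its drafts begin with $v$, and let $k_{v,x}$ begin with $vx$. Define
\begin{align*}
\mu_v(x)=(1-\eta)\frac{k_{v,x}}{k_v}+\frac\eta2.
\end{align*}
If $v$ is not queried, let $\mu_v$ be uniform. By Claim~\ref{clm:basic}, $\mu_v$ is determined by the seed, $\theta'$, and the parameters outside $v$.

Group the contexts along the output according to the call that first queries them. This gives at most $N$ intervals. If $v$ and $vx$ lie in the same interval, then $k_{v,x}=k_{vx}$. So the ratios $k_{v,x}/k_v$ at all but the last context of an interval telescope, and their product is at least $1/K$. At the last context we use $\mu_v\ge\eta/2$. It follows that
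\begin{align}
\label{eq:code}
\sum_{t=1}^T\ln\frac1{\mu_{Y_{<t}}(Y_t)}\le N\ln(2K/\eta)+2\eta T.
\end{align}

Now condition on the seed and on all of $\theta'$. The parameters $\theta_v$ remain independent, and $\theta_v$ is uniform on $\{\theta'_v-1,\theta'_v\}$. Keeping the functions $w_x$ as defined above, let
\begin{align*}
\hat w_x(b)=\frac{w_x(b-1)+w_x(b)}2\qquad\text{and}\qquad\phi_v(x)=\mu_v(x)\,\frac{w_x(\theta_v)}{\hat w_x(\theta'_v)}.
\end{align*}
For each $x$, the last ratio has conditional mean $1$, so Lemma~\ref{lem:bet} applies. We average its conclusion over $\theta'$ and the seed. By invariance, $Y$ is a function of $\theta$ and the seed, so each bit $\sigma_v$ is independent of $\theta$, the seed, and $Y$. Hence \eqref{eq:sum} and \eqref{eq:code} give
\begin{align*}
\sum_v\E\avg_b\sum_x\frac12\sum_{a\in\{b-1,b\}}w_x(a)\ln\frac{w_x(a)}{\hat w_x(b)}\le\E[N]\ln(2K/\eta)+2\eta T.
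\end{align*}
By \eqref{eq:hellinger}, the innermost sum is at least
\begin{align*}
\sum_{a\in\{b-1,b\}}\big(\sqrt{w_x(a)}-\sqrt{\hat w_x(b)}\big)^2\ge\frac12\big(\sqrt{w_x(b)}-\sqrt{w_x(b-1)}\big)^2.
\end{align*}
So the left side of the previous inequality is at least $\cE/4$.
\end{proof}

\begin{claim}
\label{clm:product}
Either $52\,\cC\ge T/224$, or $8m\,\cE\cdot(25m\,\cC+T)\ge(T/224)^2$.
\end{claim}

\begin{proof}
Consider a context $v$ with $\bar w>0$. Call a value $a$ \emph{$x$-decided} if $w_x(a)\ge\bar w/2$ and $w_{-x}(a)\le\bar w/8$. Call it \emph{undecided} if it is $x$-decided for neither token. For an undecided value, either $\min_xw_x(a)>\bar w/8$ or $w(a)<5\bar w/8$. Since $(1-\sqrt{5/8})^2>1/25$, in both cases
\begin{align}
\label{eq:undecided}
h(a)\ge\bar w/25.
\end{align}
Call $v$ \emph{split} if it has an $x$-decided value for each token $x$. Contexts with $\bar w=0$ contribute nothing below, and we regard them as not split. Let $W=\sum_v\E[\bar w\cdot\one[v\text{ is split}]]$.

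We first bound $W$ from below. If $\bar w>0$ and $v$ is not split, choose $z_v$ so that no value is $(-z_v)$-decided. Then $w_{-z_v}(a)\le52\,h(a)$ for every $a$. Indeed, if $a$ is $z_v$-decided, then $w_{-z_v}(a)=\min_xw_x(a)\le h(a)$. If $a$ is undecided, then \eqref{eq:undecided} gives
\begin{align*}
w_{-z_v}(a)\le w(a)\le2\bar w+2\big(\sqrt{w(a)}-\sqrt{\bar w}\big)^2\le52\,h(a).
\end{align*}
At all other contexts let $z_v=+1$. By \eqref{eq:sum}, this predictor makes at most $W+52\,\cC$ errors in expectation. Suppose that the first alternative of the claim fails. Then Lemma~\ref{lem:predict} implies $W\ge T/224$.

We now bound $W$ from above. Let $j_v$ be the number of undecided values at $v$. By \eqref{eq:undecided},
\begin{align*}
\sum_v\E\big[\bar w\,(j_v+1)\big]\le25m\,\cC+T.
\end{align*}
If $v$ is split, some arc of the cycle joins a $(+1)$-decided value to a $(-1)$-decided value and has only undecided values in its interior. This arc has at most $j_v+1$ steps. Along it, $\sqrt{w_{+1}}$ changes by at least $\sqrt{\bar w/2}-\sqrt{\bar w/8}=\sqrt{\bar w/8}$. So the squares of the individual changes sum to at least $\bar w/(8(j_v+1))$, and
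\begin{align*}
\sum_v\E\Big[\frac{\bar w\cdot\one[v\text{ is split}]}{j_v+1}\Big]\le8m\,\cE.
\end{align*}
By the Cauchy--Schwarz inequality, $W^2$ is at most the product of the last two sums.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Submitting the drafts one at a time gives a single-draft decoder with at most $KN$ calls. So \eqref{eq:single} implies $T/m=O(K\,\E[N])$. Take $\eta=1/(mK)$, so that $\eta T=O(\E[N])$. Since $K\le m^2$, Claims~\ref{clm:C} and~\ref{clm:E} give
\begin{align*}
\cC+T/m=O(K\,\E[N]\ln m)\qquad\text{and}\qquad\cE=O(\E[N]\ln m).
\end{align*}
We now apply Claim~\ref{clm:product}. Under its first alternative, $\E[N]=\Omega(T/(K\ln m))$, and $K\le m\sqrt K$. Under its second, $T^2=O(m^2K\,\E[N]^2\ln^2m)$. In both cases,
\begin{align*}
\E[N]=\Omega\Big(\frac{T}{m\sqrt K\,\ln m}\Big).
\end{align*}
Since $m=\lceil2\pi/\epsilon\rceil$, this is the claimed bound.
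\end{proof}

\end{document}
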